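# When the Gaps Close in Satisficing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A satisficing learner only has to play an arm that is good enough. Known bounds on its regret are governed by the excess gap of the best arm and the insufficiency gaps of the arms that fall short. We ask what happens when these gaps close, and answer the question for general notions of "good enough". Each gap corresponds to a covering condition on a set of reward distributions. Under mild regularity, these two conditions determine the optimal growth of the regret, and only four cases occur. The regret is bounded if both conditions hold, and logarithmic if only the excess condition holds. It exceeds the logarithm by an arbitrarily slowly growing factor if only the insufficiency condition holds, and it is linear if neither does. For rewards that are merely integrable, all four cases arise from intervals of means. In particular, a threshold strictly below the best mean then gives bounded regret, while knowing the best mean exactly does not even give logarithmic regret.

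## 1. Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses one of $K$ arms and sees a reward drawn from that arm's unknown distribution. A learner who competes with the best arm can never stop exploring, and its regret grows logarithmically with the horizon $T$ (Lai & Robbins, 1985). A *satisficing* learner only needs an arm whose mean clears a known threshold $S$. If there is such an arm, its regret can be bounded independently of $T$.

Rouyer, Ortner & Auer (2026) showed that two distances to the threshold play different roles in such bounds. The *excess gap* $\Delta_*=\mu_*-S$ belongs to the best arm, and the *insufficiency gap* $\widetilde\Delta_i=S-\mu_i$ belongs to an arm below the threshold. An algorithm can be made insensitive to either gap becoming small, but by their lower bound not to both.

This raises a more basic question: are the gaps needed at all? The excess gap closes if we only promise an arm with mean *at least* $S$. The insufficiency gap closes if arms with mean exactly $S$ count as mistakes. For sub-Gaussian rewards, bounded regret remains possible after either change, which suggests that the gaps only affect constants.

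We show that in general they determine the rate. The table gives the best growth of the expected number of mistakes when rewards are only assumed to have a mean.

| Promised arm | Mistakes | Closed gap | Best rate |
|---|---|---|---|
| $\mu>S$ | $\mu<S$ | none | bounded |
| $\mu>S$ | $\mu\le S$ | insufficiency | $\ln T$ |
| $\mu\ge S$ | $\mu<S$ | excess | above $\ln T$, by arbitrarily little |
| $S\le\mu<S'$ | all other means | both | linear |

The results are the following.

- We define an excess condition and an insufficiency condition for arbitrary sets of sufficient and insufficient distributions. We prove three lower bounds that apply when they fail (Section 3) and give three matching algorithms (Section 4). For regular criteria, the four rates above are the only possible ones (Theorem 5.1).

- For criteria on the mean of integrable rewards, the two conditions say exactly that the two gaps are positive (Theorem 5.2). We obtain one algorithm with bounded satisficing regret when $\mu_*>S$ and nearly logarithmic standard regret otherwise, with no further tail assumption. The word "nearly" cannot be removed (Corollary 5.3).

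- We characterize when a bound can depend on the sufficient arm alone, or on the insufficient arm alone. If one algorithm has both kinds of bound, then a bound that depends on neither arm is possible (Theorem 5.4).

- In the logarithmic regime, a learner can make finitely many mistakes almost surely, but only by giving up every sublinear rate in expectation (Theorem 5.5).

### 1.1. Related Literature

Time-independent satisficing bounds are due to Hüyük & Tekin (2021), Michel et al. (2023), Feng et al. (2025) and Rouyer et al. (2026), among others. Bubeck et al. (2013) and Garivier et al. (2019) obtain bounded regret when $\mu_*$ is known, which is the case $\Delta_*=0$. These results concern thresholds on the means of bounded or sub-Gaussian rewards. Lattimore & Munos (2014) study bounded standard regret when the arms share a parameter.

For standard regret without known moment bounds, Ashutosh et al. (2021) show that $\ln T$ is unattainable while slightly larger rates are attainable. Genalti & Metelli (2026) and Do & Nguyen (2026) study adaptation to unknown moments further. The obstruction in our third regime is different: it persists when $\mu_*$ is known, and it also occurs for Gaussian rewards with known variance.

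The closest earlier work is on hypothesis testing. Following Cover (1973), Dembo & Peres (1994) characterized the sets of means that can be told apart with finitely many errors. They must lie in disjoint $F_\sigma$ sets under a moment of order above one, and in disjoint open sets under a first moment. Related criteria are given by Le Cam & Schwartz (1960), Ermakov (2017) and Boeken et al. (2026), and Ramdas (2026) characterizes power-one tests by bounded finite-block scores. We take from this literature the scores, the countable covers, and the device of selecting the first hypothesis in a list that is not rejected. Appendix B follows the ideas of Dembo & Peres (1994) and Bahadur & Savage (1956).

Testability accounts only for the first of our regimes. In the other three, no consistent test decides whether a given arm is sufficient, and yet the bandit problem has three different rates. Classifying rates with instance-dependent constants is in the spirit of Bousquet et al. (2021).

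## 2. Problem Setting and Notation

Let $\mathcal M$ be the set of Borel probability distributions on $\mathbb R^d$, and fix $K\ge2$. A problem is a tuple $\nu\in\mathcal M^K$. The arms have independent i.i.d. reward streams, and the $n$-th pull of an arm reveals the $n$-th element of its stream. We write $n_i(T)$ for the number of pulls of arm $i$ in $T$ rounds. Algorithms may randomize. Throughout, $\omega:\mathbb N\to[1,\infty)$ denotes a nondecreasing unbounded function.

A *criterion* is a pair of disjoint nonempty sets $\mathcal A,\mathcal B\subseteq\mathcal M$, whose members are called *sufficient* and *insufficient*. All other distributions are *neutral*. A problem is *realizable* if it has a sufficient arm, and the regret is
$$\mathcal R_T(\nu)=\sum_{i:\,\nu_i\in\mathcal B}\mathbb E[n_i(T)].$$
An algorithm *attains the rate* $g$ if $\mathcal R_T(\nu)=O(g(T))$ for every realizable $\nu$, with a constant that may depend on $\nu$.

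The setting of Rouyer et al. corresponds to $\mathcal A=\{\mu>S\}$ and $\mathcal B=\{\mu<S\}$ within the sub-Gaussian distributions. Their satisficing pseudo-regret weights each pull by $\widetilde\Delta_i$, which does not affect rates. Our algorithms tolerate arbitrary neutral arms, and our lower bounds use none.

**Definition 2.1.** A *score* is a map $f(P)=\int h\,dP^{\otimes m}$ on $\mathcal M$, where $m\ge1$ and $h$ is bounded and Borel. A set is *refutable* if it equals $\{P:f_j(P)\le0\text{ for all }j\}$ for a countable family of scores.

Scores are continuous in total variation, so refutable sets are closed in total variation. Every weakly closed set is refutable (Lemma B.1).

**Definition 2.2.** The *excess condition* and the *insufficiency condition* are:

- **(E)** $\mathcal A$ is covered by countably many refutable sets that are disjoint from $\mathcal B$.
- **(I)** $\mathcal B$ is covered by countably many refutable sets that are disjoint from $\mathcal A$.

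For a threshold and rewards in $[0,1]$, the natural covers are $\{\mu-S\ge1/k\}$ and $\{S-\mu\ge1/k\}$, the superlevel sets of the two gaps.

The upper bounds need no further assumption. Each of the three lower bounds uses one part of the next definition.

**Definition 2.3.** A criterion is *regular* if the following hold.

- **(R1)** $\mathrm{KL}(Q,P)<\infty$ for some $Q\in\mathcal B$ and $P\in\mathcal A$.
- **(R2)** Either one refutable set contains $\mathcal A$ and is disjoint from $\mathcal B$, or some $Q\in\mathcal B$ has $\inf_{P\in\mathcal A}\mathrm{KL}(Q,P)=0$.
- **(R3)** For some $\sigma$-finite measure $\lambda$, both $\mathcal A$ and $\mathcal B$ are Borel sets of densities in $L^1(\lambda)$.

For example, any two disjoint nonempty Borel sets of Gaussian means give a regular criterion (Appendix B).

## 3. Lower Bounds

It suffices to consider two arms. A $K$-armed algorithm becomes a two-armed one by serving all requests for arms $2,\dots,K$ from arm 2. Its regret on $(P,Q)$ then equals the original regret on $(P,Q,\dots,Q)$.

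Fix an algorithm and let
$$\phi_T(P,Q)=\mathbb E_{(P,Q)}[n_1(T)].$$
The count $n_1(T)$ is a bounded function of the random seed and the first $T$ rewards of each arm. Hence $\phi_T$ is a score in each argument when the other is fixed, and it is jointly continuous in total variation. All three proofs use these scores to build covers from a good algorithm.

Given $Q_0\in\mathcal B$ and $P_0\in\mathcal A$, put
$$\kappa=\mathrm{KL}(Q_0,P_0)>0,\qquad u_T(P)=T-\phi_T(P,Q_0),\qquad v_T(P)=\phi_T(P,P_0).$$
If $P\in\mathcal A$, then $u_T(P)$ is the regret on a realizable problem. If $P\in\mathcal B$, then $v_T(P)$ is.

**Lemma 3.1.** *If $\kappa<\infty$, then for all $P\in\mathcal M$ and all $T$,*
$$u_T(P)+v_T(P)\ge\frac T4\,e^{-\kappa u_T(P)}.\tag{1}$$

*Proof.* This is the usual change of measure. Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $T$ rounds under $(P,Q_0)$ and $(P,P_0)$. Then $\mathrm{KL}(\mathbb P,\mathbb P')=\kappa u_T(P)$, and every event $H$ satisfies $\mathbb P[H]+\mathbb P'[H^c]\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ (Lattimore & Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). Take $H=\{n_2(T)\ge T/2\}$ and use $u_T(P)\ge\frac T2\mathbb P[H]$ and $v_T(P)\ge\frac T2\mathbb P'[H^c]$. ∎

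The first bound shows that both conditions are needed to beat the logarithm.

**Theorem 3.2.** *Assume (R1). If (E) or (I) fails, every algorithm has a realizable problem with $\limsup_T\mathcal R_T/\ln T>0$.*

*Proof.* Suppose the regret is $o(\ln T)$ on every realizable problem. Choose $Q_0,P_0$ with $\kappa<\infty$ and define the refutable sets
$$F_k=\Big\{P:u_T(P)\le\frac{\ln T}{2\kappa}\ \ \forall T\ge k\Big\},\qquad G_k=\{P:v_T(P)\le\ln T\ \ \forall T\ge k\}.$$
The $F_k$ cover $\mathcal A$ and the $G_k$ cover $\mathcal B$. If $P\in F_k\cap G_l$, then (1) gives $(1+\frac1{2\kappa})\ln T\ge\sqrt T/4$ for all large $T$, which is false. So every $F_k$ is disjoint from $\mathcal B$ and every $G_l$ is disjoint from $\mathcal A$. Both conditions hold. ∎

The second bound breaks the symmetry between the two conditions.

**Theorem 3.3.** *Assume (R2). If (E) fails, every algorithm has a realizable problem with $\limsup_T\mathcal R_T/\ln T=\infty$.*

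*Proof.* The first alternative in (R2) implies (E). So we can fix $Q_0\in\mathcal B$ with $\inf_{P\in\mathcal A}\mathrm{KL}(Q_0,P)=0$. Suppose the algorithm attains the rate $\ln T$. Then the refutable sets
$$F_k=\{P:u_T(P)\le k\ln T\ \ \forall T\ge2\}$$
cover $\mathcal A$. As (E) fails, some $F_k$ contains a distribution $Q\in\mathcal B$.

The sets $F_k$ do not depend on $P_0$, so we may now choose $P_0\in\mathcal A$ with $\kappa\le1/(2k)$. By (1), the regret on $(Q,P_0)$ is $v_T(Q)\ge\sqrt T/4-k\ln T$. This contradicts the assumed rate. ∎

The third bound needs a different argument. A learner does not have to classify each arm, because comparing two arms may be enough. We show that any successful comparison forces one of the two conditions. The first step is the kernel construction used in Hurewicz-type theorems (Kechris, 1995, Section 21.F).

**Theorem 3.4.** *Assume (R3). If (E) and (I) both fail, every algorithm has a realizable problem with $\mathcal R_T\ge T/2$ for infinitely many $T$.*

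*Proof.* Every nonempty Borel subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$ (Kechris, 1995, Theorem 13.7). Since $L^1(\lambda)$ is Polish, there are surjections $a:\mathbb N^{\mathbb N}\to\mathcal A$ and $b:\mathbb N^{\mathbb N}\to\mathcal B$ that are continuous in total variation.

*Step 1: removing the parts that can be covered.* Call $X\subseteq\mathbb N^{\mathbb N}$ *small* if $a(X)$ is covered by countably many refutable sets disjoint from $\mathcal B$. Countable unions of small sets are small. Fix a countable base, let $O$ be the union of its small members, and let $Y=\mathbb N^{\mathbb N}\setminus O$. The set $O$ is small and (E) fails, so the closed set $Y$ is nonempty.

If $N$ is a basic open set and $N\cap Y$ is small, then $N\subseteq(N\cap Y)\cup O$ is small, and so $N\cap Y=\emptyset$. This gives the following property.

(i) If $Y'\subseteq Y$ is nonempty and relatively open, every refutable set containing $a(Y')$ meets $\mathcal B$.

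As (I) fails, the same construction for $b$ gives a nonempty closed set $Z$ with the symmetric property.

(ii) If $Z'\subseteq Z$ is nonempty and relatively open, every refutable set containing $b(Z')$ meets $\mathcal A$.

*Step 2: a rectangle on which arm 1 is preferred.* Suppose that on every realizable problem $\mathcal R_T<T/2$ for all large $T$. Then the closed sets
$$C_k=\{(y,z)\in Y\times Z:\phi_T(a(y),b(z))\ge T/2\ \ \forall T\ge k\}$$
cover the Polish space $Y\times Z$. By Baire's theorem, some $C_k$ contains a product $Y'\times Z'$ of nonempty relatively open sets.

*Step 3: exchanging the arms one at a time.* Let $D$ be a countable dense subset of $Z'$. The set
$$\{P:\phi_T(P,b(z))\ge T/2\ \ \forall T\ge k,\ \forall z\in D\}$$
is refutable and contains $a(Y')$. By (i), it contains some $Q'\in\mathcal B$.

Next, the set
$$\{P:\phi_T(Q',P)\ge T/2\ \ \forall T\ge k\}$$
is refutable and contains $b(D)$. It is closed in total variation, so it contains $b(Z')$. By (ii), it contains some $P'\in\mathcal A$.

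The problem $(Q',P')$ is realizable, and its regret is $\phi_T(Q',P')\ge T/2$ for all $T\ge k$. This is a contradiction. ∎

None of these proofs relates the algorithm's behavior at different horizons. The three bounds therefore also hold for algorithms that know $T$.

## 4. Algorithms for Satisficing Bandits

All three algorithms replace the empirical mean by an empirical *rank* in a list of refutable sets.

Let $F=\{P:f_j(P)\le0\ \forall j\}$, where $f_j(P)=\int h_j\,dP^{\otimes m_j}$ is scaled so that $|h_j|\le1$. Given $n$ rewards, let $\hat f_j$ be the average of $h_j$ over $b_j=\lfloor n/m_j\rfloor$ disjoint blocks, with $\hat f_j=0$ if $b_j=0$. The *evidence against* $F$ is
$$e_F(n)=\max_{j\le n}\Big\{\tfrac12b_j\,(\hat f_j)_+^2-j\Big\}.$$
For a list $H_1,H_2,\dots$ of refutable sets and a level $x>0$, define
$$r(P)=\min\{k:P\in H_k\},\qquad \hat r(n,x)=\min\{k:k>n\text{ or }e_{H_k}(n)<x\},$$
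with $\min\emptyset=\infty$. The empirical rank $\hat r(n,x)$ is finite and nonincreasing in $x$. We write $\hat r_i$ when it is computed from the first $n$ rewards of arm $i$.

**Lemma 4.1.** *Let the rewards have distribution $P$.*

(a) *For all $n$ and $x>0$, $\mathbb P[\hat r(n,x)>r(P)]\le e^{-x}$.*

(b) *For every integer $0\le k<r(P)$ there are $c>0$ and $\bar n$ such that $\mathbb P[\hat r(n,x)\le k]\le ke^{-cn}$ whenever $n\ge\bar n$ and $0<x\le cn$.*

Below, $(F_k)$ is a cover as in (E) and $(G_k)$ is a cover as in (I).

The first algorithm keeps the numbers of *uncertain* pulls balanced across the arms. It combines the uncertain rounds of Rouyer et al. (2026) with the least-failures rule (Kelly, 1981). It also leaves time to an arbitrary base algorithm, which handles non-realizable problems. Let
$$x_n=\max\Big\{\sqrt n,\ \max_{m\le n}\frac m{\omega(m)}\Big\},\qquad L_n=\lceil e^{x_n/2}\rceil.$$

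> **Algorithm 1** (`least-uncertain`). Use the list $F_1,G_1,F_2,G_2,\dots$. The $n$-th test pull of arm $i$ is *uncertain* if $\hat r_i(n,x_n)$, computed from test pulls only, is even. In epoch $\ell=1,2,\dots$:
> 1. For $i=1,\dots,K$, make test pulls of arm $i$ until one is uncertain.
> 2. Continue the base algorithm for $L_\ell$ rounds, using only its own observations.

**Theorem 4.2.** *Under (E) and (I), Algorithm 1 has bounded regret on every realizable problem. On every problem, realizable or not, each insufficient arm receives $O(\omega(T)\ln T)$ test pulls in expectation up to round $T$.*

With a single cover, the learner can still compare ranks. Under (E) it looks for an arm of finite rank, using optimism as in `UCB1` (Auer et al., 2002). Under (I) it looks for an arm of infinite rank, using forced exploration (Robbins, 1952).

> **Algorithm 2** (`rank-UCB`). Use the list $(F_k)$. Play each arm once. In round $t>K$, play an arm minimizing $\hat r_i(n_i(t-1),3\ln t)$.

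> **Algorithm 3** (`rank-greedy`). Use the list $(G_k)$ and let $N_t=\max\{1,\lceil\omega(t)\ln t\rceil\}$. In round $t$, play an arm with fewer than $N_t$ pulls if there is one. Otherwise play an arm maximizing $\hat r_i(N_t,2\ln t)$.

**Theorem 4.3.** *Under (E), Algorithm 2 attains the rate $\ln T$. Under (I), Algorithm 3 attains the rate $\omega(T)\ln T$.*

The proofs are in Appendix A. The extra factor under (I) has a simple source. The constant $c$ in Lemma 4.1(b) is unknown. Under (E), an undersampled arm tends to look sufficient, so it is played until the error is corrected. Under (I), an undersampled arm tends to look insufficient, so the learner must explore enough for every possible $c$.

## 5. The Four Regimes

Combining Sections 3 and 4 gives the main result.

**Theorem 5.1.** *For a regular criterion and any $K\ge2$, the attainable rates are as follows.*

| (E) | (I) | Attainable | Impossible |
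|---|---|---|---|
| holds | holds | $1$ | |
| holds | fails | $\ln T$ | $o(\ln T)$ on all realizable problems |
| fails | holds | $\omega(T)\ln T$, for each $\omega$ | $O(\ln T)$ on all realizable problems |
| fails | fails | $T$ | $o(T)$ on all realizable problems |

A pointwise consistent test of $\mathcal A$ against $\mathcal B$ exists only in the first row. Indeed, its acceptance probabilities $f_n(P)$ are scores, and the sets $\{f_n\ge2/3\ \forall n\ge k\}$ and $\{f_n\le1/3\ \forall n\ge k\}$ verify both conditions.

We next evaluate the conditions for criteria on the mean. Let $U,V\subseteq\mathbb R$ be disjoint nonempty Borel sets and let $\mathcal P$ be a class of distributions on $\mathbb R$. Put $\mathcal A=\{P\in\mathcal P:\mu(P)\in U\}$ and $\mathcal B=\{P\in\mathcal P:\mu(P)\in V\}$.

**Theorem 5.2.** *The table of Theorem 5.1 holds in both of the following cases.*

(a) *$\mathcal P$ consists of all integrable distributions. Then (E) holds if and only if every $\mu\in U$ has a positive excess gap $\operatorname{dist}(\mu,V)$. Likewise, (I) holds if and only if every $\mu\in V$ has a positive insufficiency gap $\operatorname{dist}(\mu,U)$.*

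(b) *$\mathcal P$ contains the unit-variance Gaussians, and each of its members has a finite absolute moment of some order above one. Then (E) holds if and only if some $F_\sigma$ set contains $U$ and is disjoint from $V$, and symmetrically for (I).*

Part (a) gives the table in the introduction. In part (b), every interval falls in the bounded regime, but all four regimes still occur. With $V=\mathbb R\setminus U$, finding an arm with rational mean has rate $\ln T$, and finding one with irrational mean costs strictly more. If $U$ consists of the negative rationals and the positive irrationals, the regret is linear.

**Corollary 5.3.** *Fix a threshold $S$ and consider integrable rewards.*

(a) *For each $\omega$, one algorithm has bounded satisficing pseudo-regret whenever $\mu_*>S$, and standard pseudo-regret $O(\omega(T)\ln T)$ whenever $\mu_*\le S$.*

(b) *No algorithm has standard pseudo-regret $O(\ln T)$ on all problems with $\mu_*=S$.*

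(c) *One algorithm has bounded standard pseudo-regret on all problems with $\mu_*=S$ whose arms have a finite absolute moment of some order above one. It needs neither the order nor a bound on the moment.*

Within the bounded regime, we can ask what the bound must depend on. Consider guarantees valid for all $T$ whenever arm $i$ is insufficient and arm $j$ is sufficient. An *excess-type* bound has the form $\mathbb E[n_i(T)]\le C(\nu_j)$, and an *insufficiency-type* bound has the form $\mathbb E[n_i(T)]\le C(\nu_i)$, where $C$ is a finite function. The bound of Rouyer et al. (2026) is of the first type, and that of Hüyük & Tekin (2021) is of the second.

**Theorem 5.4.** *Assume (R1).*

(a) *An excess-type bound is achievable if and only if one refutable set contains $\mathcal B$ and is disjoint from $\mathcal A$.*

(b) *An insufficiency-type bound is achievable if and only if one refutable set contains $\mathcal A$ and is disjoint from $\mathcal B$.*

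(c) *If one algorithm has both types of bound, then some algorithm has regret bounded by a single constant over all realizable problems.*

Part (c) is a qualitative counterpart, for general criteria, of the trade-off found by Rouyer et al.

Finally, say that an algorithm *settles* if, on every realizable problem, it almost surely plays insufficient arms only finitely often.

**Theorem 5.5.** *Assume (R1). A settling algorithm exists if and only if (E) holds. If (I) fails, no settling algorithm attains any rate $g(T)=o(T)$.*

Theorem 5.2 and Corollary 5.3 are proved in Appendix B, and the last two theorems in Appendix C.

## 6. Conclusion

The two gaps of satisficing bandits correspond to two covering conditions, and for regular criteria time-independent regret needs both. Losing the insufficiency condition costs a logarithm, losing the excess condition costs slightly more, and losing both makes learning impossible. These results concern rates on each fixed problem, and they do not sharpen the known constants for sub-Gaussian thresholds. We do not know whether domination can be dropped from Theorem 3.4.

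## A. Analysis of the Algorithms

**Lemma A.1.** *If $P\in F$, then $\mathbb P[e_F(n)\ge x]\le e^{-x}$ for all $n$ and $x>0$. If $P\notin F$, there is $c>0$ with $\mathbb P[e_F(n)<cn]\le e^{-cn}$ for all large $n$.*

*Proof.* By Hoeffding's inequality, $\hat f_j$ exceeds $f_j(P)$ by at least $s$ with probability at most $e^{-b_js^2/2}$, and the same holds for downward deviations. If $P\in F$, all $f_j(P)$ are nonpositive. A union bound gives $\mathbb P[e_F(n)\ge x]\le\sum_{j\ge1}e^{-x-j}\le e^{-x}$.

If $P\notin F$, fix $j$ with $f_j(P)=2\eta>0$ and let $c=\eta^2/(8m_j)$. For $n\ge\max\{j,m_j,j/c\}$ we have $b_j\ge n/(2m_j)$. So $\hat f_j\ge\eta$ outside an event of probability $e^{-2cn}$, and in that case $e_F(n)\ge2cn-j\ge cn$. ∎

*Proof of Lemma 4.1.* For (a), we may assume $r=r(P)<\infty$. The event $\hat r(n,x)>r$ implies $e_{H_r}(n)\ge x$, and $P\in H_r$.

For (b), the case $k=0$ is trivial. Otherwise $P$ lies in none of $H_1,\dots,H_k$. Let $c$ be the smallest of the $k$ constants from Lemma A.1. For $n\ge k$ and $x\le cn$, the event $\hat r(n,x)\le k$ implies $e_{H_l}(n)<cn$ for some $l\le k$. A union bound finishes the proof. ∎

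*Proof of Theorem 4.2.* We may serve test pulls and base rounds from independent streams. Each position $n$ of a test stream then has a label, uncertain or not, whether or not it is ever reached.

The sequence $x_n$ is nondecreasing and at least $\sqrt n$. It is also $o(n)$, because $\max_{m\le n}m/\omega(m)\le\max\{M,n/\omega(M)\}$ for every $M$.

A sufficient distribution lies in some $F_k$ and in no $G_k$, so its rank is finite and odd. Likewise, an insufficient distribution has finite even rank. Call a label *wrong* if it is uncertain for a sufficient arm, or not uncertain for an insufficient arm. For such an arm of rank $r$, Lemma 4.1 gives, for all large $n$,
$$\mathbb P[\text{label }n\text{ is wrong}]\le\mathbb P[\hat r(n,x_n)\ne r]\le e^{-x_n}+re^{-cn}.\tag{2}$$
Hence the total number $W_i$ of wrong labels of a non-neutral arm $i$ has finite expectation.

Let arm $i$ be insufficient and arm $j$ sufficient. Completing an epoch uses one wrong label of arm $j$, so at most $W_j+1$ epochs are started. Arm $i$ has at most one uncertain pull per epoch, and all its other test pulls have wrong labels. Thus
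$$\#\{\text{test pulls of arm }i\}\le1+W_i+W_j.\tag{3}$$
The base phase of epoch $\ell$ is reached only after the $\ell$-th wrong label of arm $j$, which has position at least $\ell$. As $L_n$ is nondecreasing, the expected total number of base rounds is at most
$$\sum_nL_n\,\mathbb P[\text{label }n\text{ of arm }j\text{ is wrong}].$$
This is finite by (2), since $\sqrt n\le x_n=o(n)$. The first claim follows.

For the second claim, suppose epoch $\ell$ is completed by round $T$. Then $\ell\le T$ and $L_\ell\le T$, so $\ell/\omega(T)\le x_\ell\le2\ln T$. An insufficient arm $i$ therefore has at most $2\omega(T)\ln T+1+W_i$ test pulls up to round $T$. ∎

*Proof of Theorem 4.3.* Let arm $i$ be insufficient and arm $j$ sufficient.

For Algorithm 2, $k=r(\nu_j)$ is finite and $r(\nu_i)=\infty$. Suppose arm $i$ is played in a round $t\in(K,T]$ after $n$ earlier pulls. Then one of the following holds:

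- $\hat r_j(n',3\ln t)>k$ for some $n'<t$. By Lemma 4.1(a), this has probability at most $t^{-2}$.
- $\hat r_i(n,3\ln t)\le k$, and hence $\hat r_i(n,3\ln T)\le k$.

Each value of $n$ occurs in at most one such round. With $c$ and $\bar n$ from Lemma 4.1(b) for $\nu_i$ and $k$,
$$\mathbb E[n_i(T)]\le1+\sum_{t\ge2}t^{-2}+\bar n+\frac{3\ln T}c+\sum_{n\ge1}ke^{-cn}=O(\ln T).$$

For Algorithm 3, $k=r(\nu_i)$ is finite and $r(\nu_j)=\infty$. Arm $i$ has at most $N_T$ forced pulls up to round $T$. An unforced pull in round $t$ requires
$$\hat r_i(N_t,2\ln t)>k\qquad\text{or}\qquad\hat r_j(N_t,2\ln t)\le k.$$
Take $c$ and $\bar n$ from Lemma 4.1(b) for $\nu_j$ and $k$. For all large $t$ we have $N_t\ge\bar n$ and $cN_t\ge2\ln t$. The two events then have total probability at most $(1+k)t^{-2}$. So $\mathbb E[n_i(T)]\le N_T+O(1)$. ∎

## B. Criteria on the Mean

**Lemma B.1.** *Every weakly closed set $F\subseteq\mathcal M$ is refutable.*

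*Proof.* Assume $F\ne\emptyset$, as the empty set is defined by a constant score. Choose continuous functions $g_l:\mathbb R^d\to[0,1]$ that determine weak convergence, and let $\iota(P)=(\int g_l\,dP)_l\in[0,1]^{\mathbb N}$. Let $\psi$ be the distance to $\iota(F)$ in a metric for this compact cube. Then $\psi(\iota(P))=0$ if and only if $P\in F$.

By the Stone–Weierstrass theorem, there are polynomials $p_j$ in finitely many coordinates with $|p_j-\psi|\le1/j$. Hence $F=\{P:p_j(\iota(P))-1/j\le0\ \forall j\}$. A product of integrals is an integral against a product measure, so each $p_j\circ\iota-1/j$ is a score. ∎

Let $\mathcal L$ be the set of integrable distributions on $\mathbb Z$, and let $\mathcal L_s$ be those with mean $s\in\mathbb R$.

**Lemma B.2.** *If countably many refutable sets cover $\mathcal L_s$, then one of them meets $\mathcal L_{s'}$ for every $s'$ in a neighborhood of $s$.*

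*Proof.* The set $\mathcal L_s$ is nonempty and complete for the norm $\|P\|=\sum_x(1+|x|)|P(x)|$, which dominates total variation. By Baire's theorem, one of the covering sets, $F$, contains all members of $\mathcal L_s$ within some distance $\rho>0$ of some $P\in\mathcal L_s$.

Fix an integer $m\ne s$ and $\eta\in(0,1)$. For integers $M$ on the opposite side of $s$ from $m$, with $|M|$ large, put
$$\theta_M=\eta\,\frac{s-m}{M-s}>0,\qquad P_M=(1-\eta-\theta_M)P+\eta\delta_m+\theta_M\delta_M\in\mathcal L_s.$$
As $|M|\to\infty$, we have $\theta_M\to0$ and
$$\limsup\|P_M-P\|\le\eta\,\big(\|P\|+1+|m|+|s-m|\big).$$
For every small enough $\eta$, it follows that $P_M\in F$ eventually. The $P_M$ converge in total variation to $(1-\eta)P+\eta\delta_m$. This distribution therefore lies in $F$, and its mean is $s+\eta(m-s)$. Using one $m$ on each side of $s$ proves the claim. ∎

*Proof of Theorem 5.2.* In each case we find a regular subcriterion for which (E) and (I) have the same truth values as for the full criterion. The lower bounds for the subcriterion apply to the full criterion, and the upper bounds need no regularity. By symmetry, it suffices to evaluate (E).

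(a) Suppose $U\cap\overline V=\emptyset$. Let $\mu_m(P)$ be the mean of the reward clipped to $[-m,m]$, which is a score. Consider the sets
$$\{P:\mu_m(P)\in J\ \ \forall m\ge k\},$$
where $k\in\mathbb N$ and $J$ is a compact interval with rational endpoints that is disjoint from $V$. These are countably many refutable sets. For integrable $P$ we have $\mu_m(P)\to\mu(P)$, so they cover $\mathcal A$ and are disjoint from $\mathcal B$. Thus (E) holds.

If instead $s\in U\cap\overline V$, Lemma B.2 shows that (E) fails, already for the criterion restricted to $\mathcal L$.

This restriction satisfies (R3) with the counting measure. For $Q\in\mathcal L$ and any $s\in U$, there are mixtures $(1-\theta)Q+\theta\delta_M$ with mean $s$ and arbitrarily small $\theta$. The divergence from $Q$ to such a mixture is at most $-\ln(1-\theta)$. This gives (R1) and (R2).

(b) Suppose closed sets $C_l$ cover $U$ and are disjoint from $V$. The sets
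$$\Big\{P:\int|x|^{1+1/k}\,dP\le k,\ \ \mu(P)\in C_l\Big\},\qquad k,l\in\mathbb N,$$
are weakly closed, by lower semicontinuity of the moment and uniform integrability. They cover $\mathcal A$ and are disjoint from $\mathcal B$, so (E) holds by Lemma B.1.

Conversely, $\{\mu:\mathcal N(\mu,1)\in F\}$ is closed for every refutable $F$. So (E) for the Gaussian subcriterion yields the required $F_\sigma$ set.

The Gaussian subcriterion satisfies (R1), since the divergence is $(\mu-\mu')^2/2$. It satisfies (R3), since $\mu\mapsto\mathcal N(\mu,1)$ is a closed embedding into $L^1(\mathbb R)$. If $V$ meets $\overline U$, the second alternative of (R2) holds. Otherwise the weakly closed set $\{\mathcal N(\mu,1):\mu\in\overline U\}$ gives the first. ∎

*Proof of Corollary 5.3.* For (b) and (c), apply the two parts of Theorem 5.2 with $U=\{S\}$ and $V=(-\infty,S)$. The realizable problems without neutral arms have $\mu_*=S$, and their insufficient arms are exactly the suboptimal ones.

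For (a), use Algorithm 1 with $U=(S,\infty)$, $V=(-\infty,S)$ and the following base algorithm. In its own round $t$, it plays an arm with fewer than $N_t$ pulls if there is one. Otherwise it clips the first $N_t$ rewards of each arm at $\pm\omega(t)^{1/4}$ and plays the arm with the largest average.

Let $\Delta_i=\mu_*-\mu_i>0$. For large $t$, the clipped mean of an optimal arm exceeds that of arm $i$ by at least $\Delta_i/2$. By Hoeffding's inequality, an unforced pull of arm $i$ then has probability at most
$$\exp\Big(-\frac{N_t\Delta_i^2}{32\sqrt{\omega(t)}}\Big)\le t^{-\Delta_i^2\sqrt{\omega(t)}/32},$$
which is summable. So the base algorithm has pseudo-regret $O(\omega(T)\ln T)$ in its first $T$ rounds.

If $\mu_*\le S$, every suboptimal arm is insufficient, and the second claim of Theorem 4.2 bounds its test pulls. If $\mu_*>S$, the first claim applies. ∎

## C. Proofs of Theorems 5.4 and 5.5

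For necessity we use the two-armed reduction and the notation of Section 3, with $\kappa<\infty$.

*Proof of Theorem 5.4.* Inequality (3) holds for any labeling rule. For sufficiency we therefore run Algorithm 1 without base phases and change the labels.

(a) Let $G\supseteq\mathcal B$ be refutable and disjoint from $\mathcal A$. Call pull $n$ uncertain if $e_G(n)<\sqrt n$. By Lemma A.1, every insufficient arm has $\mathbb E[W_i]\le\sum_ne^{-\sqrt n}\le2$, and every sufficient arm has $\mathbb E[W_j]<\infty$. So (3) gives an excess-type bound.

Conversely, an excess-type bound gives a constant $c_2$ with $v_T\le c_2$ on $\mathcal B$ for all $T$. The refutable set $\{P:v_T(P)\le c_2\ \forall T\}$ thus contains $\mathcal B$. If it contained some $P\in\mathcal A$, both $u_T(P)$ and $v_T(P)$ would be bounded, contradicting (1).

(b) Let $F\supseteq\mathcal A$ be refutable and disjoint from $\mathcal B$. Call pull $n$ uncertain if $e_F(n)\ge\sqrt n$. Then $\mathbb E[W_j]\le2$ and $\mathbb E[W_i]<\infty$, and (3) gives an insufficiency-type bound.

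Conversely, such a bound gives a constant $c_1$ with $u_T\le c_1$ on $\mathcal A$ for all $T$. The refutable set $\{P:u_T(P)\le c_1\ \forall T\}$ contains $\mathcal A$ and is disjoint from $\mathcal B$, again by (1).

(c) If one algorithm has both bounds, take $c_1,c_2$ as above and fix $T$ with $\frac T4e^{-\kappa(c_1+1)}>c_1+c_2+1$. By (1), $u_T>c_1+1$ on $\mathcal B$, while $u_T\le c_1$ on $\mathcal A$.

Rescaling $u_T-c_1-\frac12$ gives a score with $|h|\le1$ that is at most $-\eta$ on $\mathcal A$ and at least $\eta$ on $\mathcal B$, for some $\eta>0$. Call a pull uncertain if the block average of this score is positive. By Hoeffding's inequality, every non-neutral arm has at most $\sum_ne^{-\lfloor n/T\rfloor\eta^2/2}<\infty$ wrong labels in expectation. Now (3) gives a bound that does not depend on the problem. ∎

*Proof of Theorem 5.5.* Assume (E) and use the list $(F_k)$. After playing each arm once, play an arm minimizing $\hat r_i(n,\sqrt n)$, where $n$ is that arm's current number of pulls. By Lemma 4.1 and the Borel–Cantelli lemma, this index is almost surely bounded along the stream of a sufficient arm. Along the stream of an insufficient arm, it almost surely tends to infinity. So the algorithm settles.

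Conversely, take a settling algorithm. The refutable sets
$$F_m=\{P:\mathbb P_{(P,Q_0)}[n_2(T)\le m]\ge1/2\ \ \forall T\}$$
cover $\mathcal A$. For $P\in F_m$, the event $H$ that arm 2 is pulled at most $m$ times in total has probability at least $1/2$ under $(P,Q_0)$. This event depends only on the seed, the stream of arm 1 and the first $m$ rewards of arm 2. Since $\kappa<\infty$ gives $Q_0\ll P_0$, it has some probability $p>0$ under $(P,P_0)$.

If $P$ were insufficient, the algorithm would fail to settle on $(P,P_0)$. Hence every $F_m$ is disjoint from $\mathcal B$, and (E) holds.

The same argument gives $v_T(P)\ge p\,(T-m)$, so $v_T(P)$ grows linearly for every $P\in\mathcal A$. If the algorithm attains a rate $g(T)=o(T)$, the refutable sets $\{P:v_T(P)\le k\,g(T)\ \forall T\ge k\}$ cover $\mathcal B$ and are disjoint from $\mathcal A$. So (I) holds. ∎
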